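# Hidden Quasiconvexity in the Modified Wolfe Line Search and a Nearly Tight Deterministic Lower Bound for Finding Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Sulaiman et al. analyse a hybrid conjugate gradient (CG) method under a modified Wolfe line search, which demands an extra quadratic decrease with weight $\sigma$. We first determine when this search can be carried out. Consider a $C^2$ function of at least two variables whose initial level set is bounded and strictly star-shaped. Acceptable steps exist throughout this set, in all descent directions and for some $\sigma>0$, if and only if the function is strongly quasiconvex there.

Our main result shows how little quasiconvexity helps in finding a small gradient. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ the initial gap, and $K=L\Delta/\epsilon^2$. In sufficiently high dimension, every deterministic method needs $\Omega(K/\ln^3K)$ queries to reach gradient norm $\epsilon$ on some strictly pseudoconvex function. On its initial level set, this function admits modified Wolfe steps for $\sigma$ of order $L/K^2$. The bound allows arbitrary local information and exact line searches. Thus steepest descent is optimal among deterministic methods, up to a logarithmic factor, for finding stationary points of smooth quasiconvex functions. Analogous deterministic bounds are proved for a bounded initial distance and for halving the gap under the Polyak–Łojasiewicz inequality.

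**MSC:** 65K10, 90C26, 90C52, 90C60

**Keywords:** Conjugate gradient method; Modified Wolfe line search; Quasiconvex function; Oracle complexity; Large-scale problem

## 1. Introduction

CG methods are a standard tool for the large-scale problem

$$\min_{x\in\mathbb R^n}\eta(x),\tag{1.1}$$

where $\eta$ is continuously differentiable and bounded below. We write $q=\nabla\eta$, $q_k=q(x_k)$ and $\mathcal H=\{x:\eta(x)\le\eta(x_0)\}$. The iteration

$$x_{k+1}=x_k+\alpha_kd_k\tag{1.2}$$

is stopped once $\|q_k\|\le\epsilon$. Many formulas for $d_k$ have been proposed, including parametric families that contain the classical ones [2]. The NH method of Sulaiman et al. [1] mixes four classical parameters and requires the step to satisfy

$$\eta(x_k+\alpha_kd_k)-\eta(x_k)\le\phi\alpha_kq_k^Td_k-\sigma\alpha_k^2\|d_k\|^2,\tag{1.3}$$

$$q(x_k+\alpha_kd_k)^Td_k\ge\rho q_k^Td_k,\tag{1.4}$$

where $0<\phi<\rho<1$ and $\sigma>0$. A quadratic decrease term was used earlier by Grippo and Lucidi [3]. The analysis in [1] takes the existence of $\alpha_k$ for granted. This leaves two questions. On which functions do such steps exist? On those functions, can any choice of direction reach the stopping test much sooner than steepest descent?

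Both answers involve generalized convexity. The function $\eta$ is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if $\eta(y)<\eta(x)$ implies $q(x)^T(x-y)>0$, and *strictly pseudoconvex* if the same conclusion holds whenever $\eta(y)\le\eta(x)$ and $y\ne x$. Each of these properties implies the preceding one. We call $\eta$ *strongly quasiconvex on* $\mathcal H$ if, for some $m>0$,

$$\eta(y)\le\eta(x)\le\eta(x_0)\quad\Longrightarrow\quad q(x)^T(x-y)\ge m\|x-y\|^2.\tag{1.5}$$

This is the differential form of Polyak's notion [4]; see [5, Theorem 3].

If $q$ is $L$-Lipschitz and $\eta(x_0)-\inf\eta\le\Delta$, steepest descent stops after $O(K)$ evaluations, where $K=L\Delta/\epsilon^2$. Carmon et al. [7] proved that this order is optimal for general smooth functions. For convex functions, the optimal order drops to $\sqrt K$ up to a logarithm [8, 9].

Several intermediate classes have been studied. Hinder et al. [10] obtained nearly tight bounds for quasar-convex functions, and Yue et al. [11] ruled out acceleration under the Polyak–Łojasiewicz inequality. The hard functions in [7, 10, 11] are not required to have convex sublevel sets, so those lower bounds do not cover quasiconvex problems. For quasiconvex problems, upper bounds are available for normalized gradient descent [12, 13] and, under strong quasiconvexity, for gradient and heavy-ball methods [5]. Das Gupta et al. [14] studied worst cases of two particular CG formulas on strongly convex functions.

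We answer the two questions as follows.

- For $C^2$ functions with $n\ge2$ and a bounded, strictly star-shaped $\mathcal H$, the search (1.3)–(1.4) is solvable on $\mathcal H$ for some $\sigma$ exactly when (1.5) holds for some $m$ (Theorem 2.5).
- In sufficiently high dimension, every deterministic method needs $\Omega(K/\ln^3K)$ queries on some strictly pseudoconvex function satisfying (1.5) with $m=L/K^2$ (Theorem 3.6). The convex rate $\sqrt K$ is therefore lost even though all sublevel sets are convex and the stationary point is unique.

The lower bound uses a resisting oracle [15] and the idea of smoothing a nonsmooth chain [16]. Here the oracle changes the shape of the function as well as its orientation: each revealed face of a level set is made to recede. Smoothness restricts how quickly these faces may slow down. We meet this restriction by taking their speeds to be powers of a one-sided maximal function, a device borrowed from Coifman and Rochberg [19]. We also use quasiconvex envelopes, as in [18], and the regularization of Lasry and Lions [17].

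Section 2 treats the line search. Section 3 constructs the hard problems and proves the lower bounds. Section 4 concludes.

## 2. Description of the Function Class

Fix $0<\phi<\rho<1$. Rescaling $d_k$ does not affect the existence of a step, so we use unit directions. We call $(x,d)$ a *descent pair* if $q(x)^Td<0$, and a *tangent pair* if $q(x)^Td=0$. The search is *solvable* on a set if some $\alpha>0$ satisfies (1.3)–(1.4) for every descent pair with $x$ in that set.

**Lemma 2.1.** *If (1.5) holds and $\sigma\le(\rho-\phi)m$, then the search is solvable on $\mathcal H$.*

*Proof.* Since $\eta$ is bounded below, there is a first $\alpha>0$ with $q(x+\alpha d)^Td=\rho q(x)^Td$. For this step, $\eta(x+\alpha d)-\eta(x)\le\rho\alpha q(x)^Td<0$. Then (1.5) gives $-\alpha q(x)^Td\ge m\alpha^2$, and hence

$$\rho\alpha q(x)^Td\le\phi\alpha q(x)^Td-(\rho-\phi)m\alpha^2.\qquad∎$$

For $\eta\in C^2$, put $h(x,d)=d^T\nabla^2\eta(x)d$ and

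$$\mu_*=\frac{2\sigma(1-\rho)}{1+\rho-2\phi}.$$

A tangent pair $(y,d)$ is a limit of descent pairs if $q(y)\ne0$, by tilting $d$. The same is true if $h(y,d)>0$, by moving $y$ along $-d$.

**Lemma 2.2.** *Let $\eta\in C^2$, and let the search be solvable near $y$. Suppose that the tangent pair $(y,d)$ is a limit of descent pairs and that*

$$\eta(y+td)\ge\eta(y)\quad\text{for all }t\ge0.\tag{2.1}$$

*Then $h(y,d)\ge\mu_*$.*

*Proof.* Take descent pairs $(x_i,d_i)\to(y,d)$ with acceptable steps $\alpha_i$, and put $p_i=-q(x_i)^Td_i>0$. By (1.3), the steps are bounded and every limit point $\alpha$ satisfies $\eta(y+\alpha d)\le\eta(y)-\sigma\alpha^2$. Thus (2.1) forces $\alpha_i\to0$. With $h=h(y,d)$, Taylor's formula turns (1.3) and (1.4) into

$$\big(h/2+\sigma+o(1)\big)\alpha_i\le(1-\phi)p_i,\qquad \big(h+o(1)\big)\alpha_i\ge(1-\rho)p_i.\tag{2.2}$$

Therefore $(1-\rho)(h/2+\sigma)\le(1-\phi)h$, which is the claim. ∎

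**Remark 2.3.** For $\eta(x)=\frac h2\|x\|^2$ with $h>0$, the inequalities (2.2) are exact. Steps then exist if and only if $h\ge\mu_*$, so the constant is sharp. The benchmark parameters in [1] give $\mu_*=1/600$. For smaller $h$, the NH method has no acceptable first step from any $x_0\ne0$.

The motion control objective of [1] is $\frac12|e^{ir_1}+e^{i(r_1+r_2)}-v|^2$. As a function of $r_1$, it is a sinusoid with amplitude $2|v\cos(r_2/2)|$. Taking $v\ne0$ and $r_2\ne\pi$ close to $\pi$ in Lemma 2.2 shows that the search is not solvable on all of $\mathbb R^2$ for any $\sigma>0$.

**Assumption 2.4.** We have $n\ge2$ and $\eta\in C^2$, and $\mathcal H$ is bounded. Moreover, $\mathcal H$ is strictly star-shaped: for some $z$, we have $q(y)^T(y-z)>0$ whenever $\eta(y)=\eta(x_0)$.

The conditions on $\mathcal H$ hold at all sufficiently high starting levels if $\eta$ is coercive and $q(x)^Tx>0$ for large $\|x\|$. They allow any number of local minimizers and saddle points inside $\mathcal H$.

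**Theorem 2.5.** *Under Assumption 2.4, the following are equivalent.*

*(a) The search is solvable on $\mathcal H$ for some $\sigma>0$.*

*(b) $h(y,d)>0$ for every tangent pair with $y\in\mathcal H$.*

*(c) Condition (1.5) holds for some $m>0$.*

*In that case, $\mathcal H$ is convex and contains exactly one stationary point. If (a) holds for a given $\sigma$, then $h(y,d)\ge\mu_*$ in (b).*

Condition (b) is the classical second-order test for generalized convexity; see [6]. The main content is the implication from (a) to (b).

*Proof.* Lemma 2.1 shows that (c) implies (a). By compactness, for every $c<\eta(x_0)$ close enough to $\eta(x_0)$, the set $\Sigma=\{\eta=c\}$ is nonempty and $q(y)^T(y-z)>0$ on $\Sigma$. Fix such a $c$ and put $S=\{\eta\le c\}$.

*Step 1: Either (a) or (b) implies that $S$ is convex.* Consider the closed convex set

$$G=\{x:q(y)^T(y-x)\ge0\text{ for all }y\in\Sigma\}.$$

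Its interior consists of the points at which all these inequalities are strict, and it contains $z$. Along a ray from an interior point $x$, the level $c$ can only be crossed upwards. Hence $\eta(x)<c$, and each such ray crosses that level exactly once. By continuity, $G\subset S$ and

$$\eta(y+t(y-x))\ge c\qquad(x\in G,\ y\in\Sigma,\ t\ge0).\tag{2.3}$$

Suppose that $x'\in S\setminus G$. The segment from $z$ to $x'$ meets $\partial G$ at a point $x$ with $\eta(x)<c$. Choose $y\in\Sigma$ with $q(y)^T(y-x)=0$, and put $d=(y-x)/\|y-x\|$.

The function $y'\mapsto q(y')^T(y'-x)$ attains its minimum over $\Sigma$ at $y$. Its derivative in the tangent direction $d$ is $\|y-x\|h(y,d)$, so $h(y,d)=0$. This contradicts (b). By (2.3) and Lemma 2.2, it also contradicts (a). Thus $S=G$.

*Step 2: (a) implies (b).* Let $Z$ be the compact set of tangent pairs $(y,d)$ with $y\in S$. Let $Z_0\subset Z$ consist of the pairs with $h(y,d)>0$ and

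$$t\,q(y+td)^Td\ge0\quad\text{whenever }y+td\in S.\tag{2.4}$$

Since $S$ is convex, (2.4) implies (2.1). Hence $h\ge\mu_*$ on $Z_0$. If a line misses the interior of $S$, each of its points in $S$ minimizes $\eta$ on the line, so (2.4) holds. Together with Lemma 2.2, this shows that every tangent pair on $\Sigma$ lies in $Z_0$.

The set $Z_0$ is closed. The bound $h\ge\mu_*$ passes to limits. If the limiting line meets the interior of $S$, then (2.4) passes to the limit at interior points and extends to the whole chord by continuity. The other case was just treated.

The set $Z_0$ is also open in $Z$. Otherwise, pairs $(y_i,d_i)\in Z\setminus Z_0$ converge to some $(y,d)\in Z_0$. After changing signs and passing to a subsequence, there are positive $t_i\to t$ with

$$y_i+t_id_i\in S,\qquad q(y_i+t_id_i)^Td_i<0.$$

Since $h(y,d)>0$, we have $t>0$. By (2.4), the pair $(y+td,d)$ is tangent and satisfies (2.1). It is a limit of descent pairs, so $h(y+td,d)>0$. The slope along the line is then negative just before $t$, contradicting (2.4).

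For each $y$, the tangent directions modulo sign form a nonempty connected set, because $n\ge2$. As $Z_0$ is invariant under $d\mapsto-d$, the compact sets $Z_0$ and $Z\setminus Z_0$ project to disjoint compact sets covering $S$. Connectedness of $S$ gives $Z_0=Z$.

Let $c\uparrow\eta(x_0)$. Since $q\ne0$ on $\{\eta=\eta(x_0)\}$, the bound $h\ge\mu_*$ extends by continuity to all tangent pairs in $\mathcal H$.

*Step 3: (b) implies (c).* The set $\mathcal H$ is the closure of the increasing union of the sets $S$, so it is convex. On a segment in $\mathcal H$, every critical point of $\eta$ is a nondegenerate minimum. Hence $\eta$ is strictly pseudoconvex on $\mathcal H$, and its minimizer is the only stationary point there.

If (c) fails, there are convergent sequences $x_i\ne y_i$ in $\mathcal H$ with $\eta(y_i)\le\eta(x_i)$ and $q(x_i)^T(x_i-y_i)=o(t_i^2)$, where $t_i=\|x_i-y_i\|$. Strict pseudoconvexity forces a common limit $x$. Along a subsequence, $(y_i-x_i)/t_i\to d$ with $q(x)^Td=0$. Then

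$$\eta(y_i)-\eta(x_i)=\big(h(x,d)/2+o(1)\big)t_i^2>0,$$

a contradiction. ∎

**Remark 2.6.** The star-shaped hypothesis cannot simply be dropped. Let $\eta$ be any $C^2$ function on the unit ball that is negative inside and equals $\|x\|^2-1$ near the boundary. Let $\{d_j\}$ be a finite $1/100$-net of the unit sphere, and put $R_j=100\cdot2^j$. On the disjoint balls $B(R_jd_j,R_j/4)$, set

$$\eta(x)=A\big(\|x-R_jd_j\|^2-R_j^2/16\big).$$

Extend $\eta$ positively outside all these balls, and take $\|x_0\|=1$. Every ray from the unit ball passes within $R_j/8$ of some centre $R_jd_j$. For large $A$, its point nearest that centre is an acceptable step. Steps exist in the other balls by Remark 2.3. Thus (a) holds, although $\eta$ may have many stationary points.

## 3. Description of the Worst-Case Problems

A *query* is a point or a line in $\mathbb R^n$. The oracle returns that point, or a minimizer of $\eta$ on that line, together with the germ of $\eta$ there. In particular, it supplies the value, the gradient and any higher derivatives that exist. A *deterministic method* chooses each query as a function of the previous answers.

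In this section, $x_k$ denotes the point returned by the $k$th query. The model includes CG and quasi-Newton methods with any deterministic line search. Each trial step counts as one query, and so does an entire exact line search.

We normalize $x_0=0$ and fix an integer $N\ge3$. Put

$$\delta=\tfrac12\Big(1-\frac1{\ln N}\Big),\quad p=1-\delta,\quad\Lambda=\frac{2p}{2p-1}=1+\ln N,\quad V=20\sqrt{\ln N},\quad R=5NV.$$

The space $\mathbb R^{N+1}$ has basis $e_0,\dots,e_N$. Inequalities between vectors are coordinatewise, $B(y,r)$ is a closed ball, and $t_\pm=\max\{\pm t,0\}$. Define

$$\mathcal C=\{z:z_0\ge0,\ z_j+z_0/R\ge0\text{ for }1\le j\le N\},$$

$$\mathcal U=\{u\ge0:\|u\|=1,\ u_1+\dots+u_N\le Ru_0\}.$$

Then $\mathcal U$ is the set of unit vectors in the dual cone of $\mathcal C$. Every $u\in\mathcal U$ satisfies $u_0\ge1/(2R)$.

We move this cone along a curve. Let $a_1,\dots,a_{N+1}\in\mathbb R^{N+1}$ satisfy $a_k\ge0$ and $\|a_k\|^2\le2$. Let $\nu_j$ equal $a_{k,j}^{1/\delta}$ on $(k-1,k]$ and vanish outside $(0,N+1]$. Set

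$$M\nu(s)=\sup_{a<s}\frac1{s-a}\int_a^s\nu,\qquad v_j=7(M\nu_j)^\delta,\qquad P(s)=\int_{-\infty}^sv+V(s-N)_+e_0.\tag{3.1}$$

For a horizon $T>0$ and a level $c\ge-T$, define

$$S_T(c)=\mathcal C+\operatorname{conv}\bigcup_{-c\le s\le T}B\Big(P(s),\sqrt{2(c+s)}\Big).\tag{3.2}$$

Finally, put

$$E_T(z)=\inf\{c\ge-T:z\in S_T(c)\},\qquad F_T(\zeta)=\sup_z\big\{E_T(z)-\Lambda^2\|z-\zeta\|^2\big\},\tag{3.3}$$

and $\chi(x)=\sqrt{R^2+\|x\|^2}$.

The curve $P$ is nondecreasing and vanishes on $(-\infty,0]$. Its restriction to $(-\infty,k]$, and hence $F_k$, depends only on $a_1,\dots,a_k$. These vectors can therefore be chosen while the method runs.

---

**Algorithm 1: Resisting Oracle**

**Input:** A deterministic method on $\mathbb R^n$, where $n\ge3N$. Set $u^0=0$ and $k=1$.

**Step 1:** Receive the query $Q_k$. Choose a unit vector $b_k$ orthogonal to $b_1,\dots,b_{k-1}$ and to the linear span of $Q_1,\dots,Q_k$.

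**Step 2:** Set $a_k=u^{k-1}+e_k$ and
$$\xi^k(x)=\big(2R-\chi(x),\ 1+b_1^Tx,\dots,1+b_k^Tx,\ 1,\dots,1\big)\in\mathbb R^{N+1}.$$

**Step 3:** Return a minimizer $x_k$ of $F_k\circ\xi^k$ on $Q_k$, and the germ of this function at $x_k$.

**Step 4:** Let $u^k$ be the unit vector in the direction of $-\nabla F_k(\xi^k(x_k))$.

**Step 5:** If $k<N$, increase $k$ and go to Step 1. Otherwise, set $a_{N+1}=u^N$, $\xi=\xi^N$ and $\eta_T=F_T\circ\xi$.

---

The next three lemmas hold for every admissible choice of the vectors $a_k$.

**Lemma 3.1.** *The curve (3.1) has the following properties.*

*(i) $v(s)\ge7\min\{1,(s-k+1)^{-\delta}\}\,a_k$ for $s>k-1$.*

*(ii) $\|v(s)\|\le V$ for all $s$. In particular, $P$ is $2V$-Lipschitz.*

*(iii) For $u\ge0$ and $s_0\in\mathbb R$, the function $t\mapsto t^{-p}u^T(P(s_0+t)-P(s_0))$ is nondecreasing on $(0,\infty)$.*

*Proof.* The maximal function of the indicator of $(k-1,k]$ equals $\min\{1,(s-k+1)^{-1}\}$ for $s>k-1$, and vanishes otherwise. This gives (i). Both $M$ and $t\mapsto t^{2\delta}$ are subadditive, so

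$$\|v(s)\|^2\le49\sum_{k<s+1}\|a_k\|^2\min\{1,(s-k+1)^{-2\delta}\}\le98\Big(1+\sum_{i=1}^Ni^{-2\delta}\Big)\le98(1+e\ln N)\le V^2.$$

For (iii), fix $\nu=\nu_j$ and $s>s_0$, and put $\lambda=M\nu(s)$. For $\theta>\lambda$, let

$$g(t)=\int_{-\infty}^t\nu-\theta t,\qquad\underline g(t)=\min_{a\le t}g(a).$$

The function $\underline g$ is nonincreasing and $\theta$-Lipschitz. It is locally constant on the open set $\{g>\underline g\}=\{M\nu>\theta\}$. Let $\ell$ be the measure of this set within $[s_0,s]$.

For every $a\le s_0$, the definition of $\lambda$ gives $g(a)-g(s)\ge(\theta-\lambda)(s-s_0)$. Therefore

$$(\theta-\lambda)(s-s_0)\le\underline g(s_0)-\underline g(s)\le\theta(s-s_0-\ell).$$

Hence $\ell\le(s-s_0)\lambda/\theta$, a form of Riesz's rising sun estimate. Integrating the distribution function yields

$$\int_{s_0}^s(M\nu)^\delta\le(s-s_0)\int_0^\infty\delta\theta^{\delta-1}\min\{1,\lambda/\theta\}\,d\theta=\frac{(s-s_0)\lambda^\delta}{p}.$$

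The last term of $P$ in (3.1) has a nonnegative, nondecreasing derivative, whose backward averages are at most its current value. Thus $W(t)=u^T(P(s_0+t)-P(s_0))$ satisfies $pW(t)\le tW'(t)$ almost everywhere. This proves (iii). ∎

The set $S_T(c)$ is the sum of $\mathcal C$ and a compact convex set. It is therefore closed, and

$$S_T(c)=\{z:u^Tz\ge H_T(u,c)\text{ for all }u\in\mathcal U\},\qquad H_T(u,c)=\min_{-c\le s\le T}\Big\{u^TP(s)-\sqrt{2(c+s)}\Big\}.\tag{3.4}$$

We will bound slopes from below by the nondecreasing function

$$\gamma_T(c)=\max\Big\{\min\Big\{\frac1{2V},\sqrt{2(c+T)}\Big\},\ \sqrt{2c_+}\Big\}.$$

**Lemma 3.2.** *The function $E_T$ is finite and continuous, and its sublevel sets are the sets $S_T(c)$. Moreover:*

*(i) If $s\le T$ and $y\in P(s)+\mathcal C$, then*
$$-T+\tfrac12(z_0)_-^2\le E_T(z)\le-s+\tfrac12\|z-y\|^2.$$

*(ii) If $c=E_T(z)>-T$, there is $u\in\mathcal U$ with $u^Tz=H_T(u,c)$. For this $u$,*
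$$E_T(z+d)\ge c-\gamma_T(c)\,u^Td\quad\text{whenever }u^Td\le0.$$

*(iii) The function $E_T-\frac{\Lambda^2}2\|\cdot\|^2$ is concave.*

*Proof.* For $\theta>0$, put $J=H_T(u,c)-H_T(u,c+\theta)$. Using a minimizer for level $c$ at level $c+\theta$ gives

$$J\ge\sqrt{2(c+T+\theta)}-\sqrt{2(c+T)}>0.$$

Now let $s$ be a minimizer for level $c+\theta$, and use $s'=\min\{s+\theta,T\}$ at level $c$. With $\theta'=\theta-(s'-s)$, we get

$$J\le2V(\theta-\theta')+\sqrt{2(c+s'+\theta')}-\sqrt{2(c+s')}.$$

Thus $J\le2V\theta+\sqrt{2\theta}$. Since $\theta'>0$ only if $s'=T$, for $c>-T$ we also have $J\le\theta\max\{2V,(2(c+T))^{-1/2}\}$. If $c>0$, then $s\ge0$, because $P$ vanishes on $(-\infty,0]$. Using the same $s$ at level $c$ then gives $J\le\theta/\sqrt{2c}$. Altogether,

$$0<H_T(u,c)-H_T(u,c+\theta)\le\theta/\gamma_T(c)\qquad(c>-T).\tag{3.5}$$

These estimates show that $\min_{u\in\mathcal U}\{u^Tz-H_T(u,c)\}$ is continuous in $(z,c)$ and increases strictly to infinity with $c$. If it is nonnegative at $c=-T$, then $E_T(z)=-T$. Otherwise, $E_T(z)$ is its unique root. This proves the opening assertions and the existence of $u$ in (ii).

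The lower bound in (i) follows from (3.4) with $u=e_0$, and the upper bound follows from (3.2). For (ii), let $c'=E_T(z+d)$. Then $H_T(u,c')\le H_T(u,c)+u^Td$. Hence $c'\ge c$, and (3.5) gives the inequality.

For (iii), we show that near each $z$ there is a $C^2$ function above $E_T$ that touches it at $z$ and has Hessian at most $\Lambda^2I$ there. If $E_T(z)=-T$, use (i) with $s=T$ and $y=z$.

Otherwise, take $c$ and $u$ from (ii). By (3.2), $z$ is the sum of a vector $w\in\mathcal C$ and a convex combination of points in the balls. Since $u^Tz=H_T(u,c)$, this representation has the form

$$z=w+\sum_i\lambda_i\big(P(s_i)-r_iu\big),\qquad r_i=\sqrt{2(c+s_i)},\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,$$

where every $s_i$ is a minimizer in (3.4).

The key fact is that these radii are comparable. Put $r_*=u^TP(-c)-H_T(u,c)$. This number is positive, since $P$ is Lipschitz and the square root has infinite slope at zero. With $W_i=u^T(P(s_i)-P(-c))\ge0$, we have $r_*=r_i-W_i$. Compare $s_i$ with $-c+\theta(c+s_i)$ for $0<\theta<1$. Lemma 3.1(iii) gives

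$$\sqrt\theta\,r_i-\theta^pW_i\le r_i-W_i.$$

Rearranging, dividing by $1-\theta$ and letting $\theta\uparrow1$, we obtain $W_i\le r_i/(2p)$. Consequently,

$$r_*\le r_i\le\Lambda r_*.\tag{3.6}$$

For $\theta$ near zero, define

$$y=w+\sum_i\lambda_iP(s_i),\qquad r(\theta)=\sum_i\lambda_i\sqrt{r_i^2+2\theta}.$$

By (3.2), $B(y,r(\theta))\subset S_T(c+\theta)$. Hence $E_T(z')\le c+r^{-1}(\|z'-y\|)$ near $z$, with equality at $z$. At $z$, the Hessian of the right side has tangential and radial eigenvalues

$$\frac1{\big(\sum\lambda_ir_i\big)\big(\sum\lambda_ir_i^{-1}\big)}\le1,\qquad\frac{\sum\lambda_ir_i^{-3}}{\big(\sum\lambda_ir_i^{-1}\big)^3}\le\Lambda^2,$$

by the Cauchy–Schwarz inequality and (3.6).

Finally, fix $A>\Lambda^2$. If $E_T-\frac A2\|\cdot\|^2$ fell below its affine interpolant on a segment, their difference would have an interior minimum. The corresponding touching function would have a local minimum there and a negative second derivative. This is impossible. Letting $A\downarrow\Lambda^2$ proves (iii). ∎

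**Lemma 3.3.** *The function $F_T$ is quasiconvex and has a $2\Lambda^2$-Lipschitz gradient. The supremum in (3.3) is attained at a unique point $z$. Moreover:*

*(i) If $s\le T$ and $y\in P(s)+\mathcal C$, then $E_T(\zeta)\le F_T(\zeta)\le-s+\|\zeta-y\|^2$.*

*(ii) Suppose that $F_T(\zeta)>-T$, and put $c=E_T(z)\ge F_T(\zeta)$. Then $\nabla F_T(\zeta)=-\omega u$, where $u\in\mathcal U$, $u^Tz=H_T(u,c)$ and $\omega\ge\gamma_T(c)$.*

*(iii) If $j\ge1$ and $P_j=0$ on $(-\infty,T]$, then $F_T$ does not depend on $\zeta_j$ in the region $\zeta_j>0$.*

*Proof.* By Lemma 3.2(iii), $\Gamma=\Lambda^2\|\cdot\|^2-E_T$ is strongly convex with modulus $\Lambda^2$. Hence the maximizer exists and is unique. The function

$$F_T(\zeta)+\Lambda^2\|\zeta\|^2=\Gamma^*(2\Lambda^2\zeta),$$

where $\Gamma^*$ is the convex conjugate, is convex with a $4\Lambda^2$-Lipschitz gradient. This gives the asserted smoothness. The function $F_T$ is quasiconvex because it is the supremum over $d$ of the quasiconvex functions $E_T(\cdot+d)-\Lambda^2\|d\|^2$.

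Part (i) follows from Lemma 3.2(i) and $\frac12\|z-y\|^2\le\|z-\zeta\|^2+\|\zeta-y\|^2$.

For (ii), take $u$ from Lemma 3.2(ii). Whenever $u^Td\le0$,

$$F_T(\zeta+d)-F_T(\zeta)\ge E_T(z+d)-E_T(z)\ge-\gamma_T(c)u^Td.$$

Differentiating along directions orthogonal to $u$, and along $-u$, proves the claim.

For (iii), all centres in (3.2) have $j$th coordinate zero. Setting that coordinate to zero keeps a point in its ball. Replacing the $j$th coordinate of a point of $\mathcal C$ by any nonnegative number keeps it in $\mathcal C$. Thus $E_T$ does not depend on $z_j$ for $z_j\ge0$.

The expression maximized in (3.3) is concave in $z_j$ and is stationary at $z_j=\zeta_j>0$. Its maximum over $z_j$ is therefore independent of $\zeta_j>0$. ∎

We can now show that the oracle never contradicts itself.

**Lemma 3.4.** *Algorithm 1 is well defined. For $1\le k\le N$ and $T\ge k$, the function $\eta_T$ coincides with $F_k\circ\xi^k$ near $x_k$, and $\eta_T(x_k)>-k+\frac12$.*

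*Proof.* Step 1 imposes at most $3k-1<n$ orthogonality conditions. Suppose inductively that $a_1,\dots,a_k$ are admissible and supported on the coordinates $0,\dots,k$. By Lemmas 3.2(i) and 3.3(i), $F_k\circ\xi^k$ is coercive, so $x_k$ exists.

Put $\zeta=\xi^k(x_k)$. Then $\zeta_k=1$ and $\zeta_0\le R$. For $u=(e_k+e_0/R)/\sqrt{1+R^{-2}}\in\mathcal U$, we have $u^T\zeta\le2$. Lemma 3.1(i) gives $P_k(s)\ge7/2$ for $s\ge k-\frac12$, so

$$H_k\big(u,-k+\tfrac12\big)\ge\frac{7/2}{\sqrt{1+R^{-2}}}-1>2.$$

Hence $F_k(\zeta)\ge E_k(\zeta)>-k+\frac12$. By Lemma 3.3(ii)–(iii), $u^k$ is defined, lies in $\mathcal U$, and is supported on the coordinates $0,\dots,k$. Thus $a_{k+1}$ is admissible, which completes the induction.

For $j>k$ we have $b_j^Tx_k=0$. So $\xi(x_k)=\zeta$, and Lemma 3.3(iii) gives $F_k\circ\xi=F_k\circ\xi^k$ near $x_k$. It remains to show that $F_T=F_k$ near $\zeta$. The inequality $F_T\le F_k$ follows from $S_k(c)\subset S_T(c)$.

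Let $\zeta'$ be close to $\zeta$, and take $z,c,u$ from Lemma 3.3(ii) for $F_k$ at $\zeta'$. By continuity, $c>-k+\frac12$ and $u^Tu^k\ge1/7$. Since $a_{k+1}\ge u^k$, Lemma 3.1(i) gives, for almost every $s>k$,

$$u^TP'(s)\ge\min\{1,(s-k)^{-\delta}\}\ge\frac1{\sqrt{1+2(s-k)}}\ge\frac d{ds}\sqrt{2(c+s)}.$$

Times after $k$ therefore do not lower the minimum in (3.4). Thus $H_T(u,c)=H_k(u,c)=u^Tz$. Since $H_T(u,\cdot)$ is strictly decreasing, $E_T(z)\ge c$. It follows that

$$F_T(\zeta')\ge c-\Lambda^2\|z-\zeta'\|^2=F_k(\zeta').\qquad∎$$

**Lemma 3.5.** *Let $T\in\{N,7N\}$.*

*(i) The gradient of $\eta_T$ is $14\Lambda^2$-Lipschitz, $\eta_T\ge-T$, and $\eta_T(0)\le0$.*

*(ii) If $\eta_T(x)>-T$ and $\eta_T(y)\le\eta_T(x)$, then*
$$\nabla\eta_T(x)^T(x-y)\ge\frac{\gamma_T(\eta_T(x))}{2R}\Big(\chi(y)-\chi(x)-\nabla\chi(x)^T(y-x)\Big).$$

*(iii) For every $x$, $\|\nabla\eta_N(x)\|\ge\gamma_N(\eta_N(x))/11$.*

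*Proof.* (i) The bounds on the values follow from Lemma 3.3(i), since $\xi(0)\in\mathcal C$. That lemma also shows that $P(T)$ minimizes $F_T$. Therefore

$$\|\nabla F_T(\xi(x))\|\le2\Lambda^2\|\xi(x)-P(T)\|\le2\Lambda^2\big(2\chi(x)+\sqrt N+14NV\big)\le10\Lambda^2\chi(x).$$

The Jacobian of $\xi$ has norm at most $\sqrt2$, and $\|\nabla^2\chi\|\le1/\chi$. The local Lipschitz modulus of $\nabla\eta_T$ is thus at most $4\Lambda^2+10\Lambda^2$ everywhere.

(ii) Write $\nabla F_T(\xi(x))=-\omega u$ and $\hat u=\sum_{j\ge1}u_jb_j$. Then

$$\nabla\eta_T(x)=\omega\big(u_0\nabla\chi(x)-\hat u\big).\tag{3.7}$$

Quasiconvexity of $F_T$ gives $u^T(\xi(y)-\xi(x))\ge0$, that is, $\hat u^T(y-x)\ge u_0(\chi(y)-\chi(x))$. Combine this with (3.7), the convexity of $\chi$, and the bounds $u_0\ge1/(2R)$ and $\omega\ge\gamma_T(\eta_T(x))$.

(iii) We may assume that $\eta_N(x)>-N$. We must exclude cancellation in (3.7). Write $\chi=\chi(x)$ and

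$$\bar x=\sum_{j=1}^N(P_j(N)-1)b_j.$$

Since $\|P(N)\|\le NV$, both $\|\bar x\|$ and $P_0(N)$ are at most $R/4$.

By Lemmas 3.2(i) and 3.3(i), $F_N\le F_N(\xi(x))$ on the ball with centre $P(N)$ and radius $\frac12(\chi-2R)_+$. Quasiconvexity gives $u^T(P(N)-\xi(x))\ge\frac12(\chi-2R)_+$. Using (3.7) and $\|x\|^2=\chi^2-R^2$, we obtain

$$\begin{aligned}\frac{\nabla\eta_N(x)^T(x-\bar x)}\omega&=u^T(P(N)-\xi(x))+u_0\Big(2R-\frac{R^2}\chi-P_0(N)-\frac{x^T\bar x}\chi\Big)\\&\ge\tfrac12(\chi-2R)_++\tfrac12u_0R\ \ge\ \tfrac14u_0\chi.\end{aligned}$$

As $\|x-\bar x\|\le\frac54\chi$, this yields $\|\nabla\eta_N(x)\|\ge\omega u_0/5$. Equation (3.7) also gives $\|\nabla\eta_N(x)\|\ge\omega(1-2u_0)$. Adding ten times the first bound to the second gives $11\|\nabla\eta_N(x)\|\ge\omega$. ∎

**Theorem 3.6.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $L,\Delta,\epsilon>0$ satisfy $K=L\Delta/\epsilon^2\ge K_0$. Put*

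$$N=\lfloor c_0K/\ln^3K\rfloor,$$

*and let $n\ge3N$ and $x_0\in\mathbb R^n$. For every deterministic method, there is a function $\eta:\mathbb R^n\to\mathbb R$ such that:*

*(a) its gradient is $L$-Lipschitz on $\mathbb R^n$, $\eta(x_0)-\min\eta\le\Delta$, and $\mathcal H\subset B(x_0,\Delta/\epsilon)$;*

*(b) it is strictly pseudoconvex on $\mathbb R^n$ and satisfies (1.5) with $m=L/K^2$, so the modified Wolfe search is solvable on $\mathcal H$ whenever $\sigma\le(\rho-\phi)L/K^2$;*

*(c) the first $N$ queries of the method all return points with $\|q(x_k)\|>\epsilon$.*

*Proof.* We first examine $\eta_T$ with $T=7N$. The last term in (3.1) gives

$$H_T\big(e_0,-T+\tfrac12\big)\ge V\big(6N-\tfrac12\big)-1>R\ge\xi_0(x)$$

for every $x$. Hence $\eta_T>-T+\frac12$ and $\gamma_T(\eta_T(x))\ge1/(2V)$ everywhere. Since $\chi$ is strictly convex, Lemma 3.5(ii) shows that $\eta_T$ is strictly pseudoconvex.

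If $\eta_T(x)\le\eta_T(0)$, Lemmas 3.2(i) and 3.3(i) give $\chi(x)\le2R+\sqrt{14N}\le3R$. On the ball $\{\chi\le3R\}$, we have $\nabla^2\chi\succeq(R^2/\chi^3)I\succeq I/(27R)$. By Lemma 3.5(ii), condition (1.5) holds with

$$m_0=\frac1{216VR^2}.$$

By Lemma 3.4, the germs returned by Algorithm 1 are those of $\eta_T$. If $Q_k$ is a line, then $x_k$ is stationary for $\eta_T$ on that line, and is therefore its unique minimizer there. Thus $x_1,\dots,x_N$ are exactly the points that the method obtains on $\eta_T$. Near these points $\eta_T=\eta_N>-N+\frac12$, so Lemma 3.5(iii) gives

$$\|\nabla\eta_T(x_k)\|\ge\epsilon_0:=\frac1{22V}.$$

It remains to rescale. Put $L_0=14\Lambda^2$, $\Delta_0=7N$ and

$$K_1=4L_0\Delta_0/\epsilon_0^2=189728\,\Lambda^2NV^2=O(N\ln^3N).$$

Choose $c_0$ and $K_0$ so that $N\ge3$ and $K_1\le K$. With $\tau=2\epsilon L_0/(L\epsilon_0)$, run Algorithm 1 against the method in the rescaled variables, and set

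$$\eta(x)=\frac{L\tau^2}{L_0}\,\eta_T\Big(\frac{x-x_0}\tau\Big).$$

Its gradient is $L$-Lipschitz and has norm at least $2\epsilon$ at the $N$ returned points. Its initial gap is at most $\epsilon^2K_1/L\le\Delta$. Its level set lies within distance $3R\tau\le\tau\Delta_0/\epsilon_0\le\Delta/\epsilon$ of $x_0$. Finally, (1.5) holds with $m=Lm_0/L_0\ge L/K^2$, because

$$L_0/m_0=75600\,\Lambda^2N^2V^3\le K_1^2.$$

Lemma 2.1 completes the proof. ∎

Steepest descent with step $1/L$ needs at most $2K+1$ queries, so the order is tight up to the factor $\ln^3K$. The theorem applies to the NH method for every choice of its four weights and every deterministic implementation of its line search.

### 3.1. Application to Other Measures of Complexity

**Corollary 3.7.** *Consider strictly pseudoconvex functions with an $L$-Lipschitz gradient and a minimizer $x^*$ satisfying $\|x_0-x^*\|\le D$. Let $K=LD/\epsilon\ge K_0$, and let $n$ be as in Theorem 3.6. The deterministic query complexity of finding $x$ with $\|q(x)\|\le\epsilon$ is $\Omega(K/\ln^3K)$ and $O(K)$.*

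*Proof.* For the lower bound, take $\Delta=D\epsilon$ in Theorem 3.6.

The upper bound follows from the known analysis of normalized gradient descent [12, 13]. Take $J=\lceil K\rceil$ normalized steps of length $D/\sqrt J$. Expanding $\|x_{k+1}-x^*\|^2$ and summing shows that some $k<J$ satisfies

$$0\le t:=q_k^T(x_k-x^*)/\|q_k\|\le D/\sqrt J.$$

Pseudoconvexity gives $\eta(x_k)\le\eta(x^*+tq_k/\|q_k\|)\le\eta(x^*)+LD^2/(2J)$. Another $J$ steepest descent steps from the best point produce a gradient of norm at most $LD/J\le\epsilon$. ∎

For convex functions, the corresponding order is $\sqrt{LD/\epsilon}$ up to a logarithm [9].

**Corollary 3.8.** *Let $K=L/\mu\ge K_0$, and let $N$ and $n$ be as in Theorem 3.6. For every deterministic method, there is a pseudoconvex function with an $L$-Lipschitz gradient that satisfies*

$$\|q(x)\|^2\ge2\mu\big(\eta(x)-\min\eta\big)\qquad(x\in\mathbb R^n)$$

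*and on which none of the first $\lfloor N/2\rfloor$ queries halves the initial gap.*

*Proof.* We use $\eta_N$, which is pseudoconvex by Lemma 3.5(ii). Its minimum is $-N$, because $\xi(\bar x)-P(N)$ is a nonnegative multiple of $e_0\in\mathcal C$. As in the proof of Theorem 3.6, Algorithm 1 gives the correct answers for this function.

Considering $-N\le c\le N$ and $c\ge N$ separately gives $\gamma_N(c)^2\ge(c+N)/(8NV^2)$. By Lemma 3.5(iii), the required inequality holds with $\mu_0=1/(1936NV^2)$. Since $L_0/\mu_0\le K_1\le K$, the function $(L/L_0)\eta_N(\cdot-x_0)$ has the stated constants.

Before scaling, the initial gap is at most $N$. By Lemma 3.4, the gap at $x_k$ exceeds $N/2$ whenever $k\le N/2$. ∎

Steepest descent halves the gap in $O(L/\mu)$ steps, so this bound is also tight up to the logarithmic factor.

## 4. Conclusion

For $C^2$ functions of at least two variables with a bounded, strictly star-shaped level set, solvability of the modified Wolfe search for some $\sigma$ is equivalent to strong quasiconvexity on that set. Yet in high dimension, quasiconvexity lets no deterministic method improve on the $L\Delta/\epsilon^2$ complexity of steepest descent by more than a factor of order $\ln^3(L\Delta/\epsilon^2)$. This remains true on functions for which the search is solvable with $\sigma\le(\rho-\phi)\epsilon^4/(L\Delta^2)$.

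The lower bounds do not cover randomized methods, since the curve $P$ depends on the queries. They also do not determine the optimal dependence on $\sigma$, or the complexity under additional bounds on higher derivatives. We do not know whether the logarithmic factor can be removed.
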